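\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\oL}{\overline{\mathbf{L}}}
\newcommand{\oK}{\overline{\mathbf{K}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
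\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\allowdisplaybreaks[4]

\begin{document}

\title{Decentralized Machine Learning at the Conductance Rate:
Optimal Acceleration over Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized machine learning (DML) over randomly failing links is usually
designed around the spectral gap $\gamma$ of the expected mixing matrix.
Information, however, spreads at least at the rate of the conductance $\Phi$ of
that matrix, up to a logarithm, and $\Phi$ can be as large as $\sqrt{\gamma}$.
This paper proves that averaging and learning can run at the conductance rate on
every network. For arbitrary link reliabilities and aggregation weights, a
linear time-invariant protocol that stores two vectors per device and transmits
one per round reduces the mean-square disagreement by the factor
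$2(1-\Phi/12)^t$ in $t$ rounds. The constants do not depend on the size of the
network, its degrees, or its weakest link. Up to constants, no protocol has a
better guarantee in terms of $\Phi$ and $\gamma$. The protocol gives every link
its own momentum gain. We show that the gain design problem is solved by the
fixed point of a contraction, and that this fixed point satisfies a Cheeger
inequality with no square in the rate. With polylogarithmic loss, the result
extends to arbitrarily correlated failures. For independent failures, devices
that know no link statistics can find suitable gains in $\widetilde O(1/\Phi)$
rounds over the failing links. For non-convex learning, the round complexity is
$\widetilde O(L\Delta\sigma^2/(N\epsilon^4)+L\Delta/(\Phi\epsilon^2))$.
\end{abstract}

\section{Introduction}

In decentralized machine learning (DML), devices train a common model by
alternating local gradient steps with exchanges between neighbors. In satellite
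constellations and other wireless systems these exchanges fail at random, and
some links fail far more often than others. The speed of training then depends
on how quickly the surviving exchanges bring the local models into agreement.

\subsection{Motivation and Challenges}

Zhai et al.~\cite{zhai} ask how the aggregation weights of such a network should
be chosen, and how the devices can choose them without a coordinator. They
propose to enlarge the spectral gap $\gamma$ of the expected mixing matrix by a
subgradient method. Whatever weights this produces, their update needs order
$1/\gamma$ rounds to remove a constant fraction of the worst-case disagreement.

The links themselves allow more. If $\Phi$ is the conductance of the same
matrix, a message reaches every device in $O(\Phi^{-1}\log N)$ rounds of
gossip~\cite{mosk}. Cheeger's inequality~\cite{sinclair} gives
\begin{equation}\label{eq:cheeger}
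\Phi^2/2\le\gamma\le2\Phi ,
\end{equation}
and the lower end is typical of geometrically extended networks, such as a ring
of satellites. On such networks, averaging takes about the square of the time
needed to spread a message.

With reliable links, Chebyshev acceleration removes this loss, because it runs at
rate $\sqrt\gamma\ge\Phi/\sqrt2$. With unreliable links there are two obstacles.
First, momentum amplifies the noise caused by failures, so that one poorly
connected link can force the whole network to use little momentum. Second, the
momentum that a link can tolerate is a global property of the network. It cannot
be read from the reliability of that link, and its endpoints may not even know
that reliability.

\subsection{Related Work}

Weight design for random networks was developed in~\cite{boyd,jakovetic} and
applied to learning in~\cite{ye,zhai}. Geometric limits on the optimized gap are
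given in~\cite{otz}. The general analysis of decentralized stochastic gradient
descent (SGD) in~\cite{koloskova} has a network term of order at least
$1/\gamma$. On a fixed graph the term $1/\sqrt\gamma$ is attainable and optimal
in the worst case~\cite{scaman,lu,kluger}. It is unattainable on adversarially
changing graphs~\cite{kovalev}. Slowly changing graphs are treated
in~\cite{dvinskikh}.

The closest work applies accelerated coordinate descent~\cite{nesterov} to
randomized gossip~\cite{loizou,hendrikx,even,nabli}. Even et al.~\cite{even}
obtain the rate $\sqrt{\gamma/\chi}$, where $\chi$ is essentially the largest
effective resistance of a link. This can be polynomially smaller than $\Phi$; see
Section~\ref{sec:bench}. Hendrikx et al.~\cite{hendrikx} allow a free parameter
on every link and express the rate through the resulting resistances. Our
recursion, its Lyapunov function, and the constraint in \eqref{eq:design} are
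adapted from these papers. What we add is the optimal choice of the link
parameters, the proof that it reaches the conductance on every network, and a way
for the devices to find such parameters.

Two other approaches reach the conductance. The sketches of Mosk-Aoyama and
Shah~\cite{mosk} estimate a sum in time $\widetilde O(\Phi^{-1}\epsilon^{-2})$,
which is polynomial in the inverse accuracy. Lifted Markov
chains~\cite{clp,jung} are built from a global flow computation on a known
network and may use many states per device. To our knowledge, no earlier result
gives time $O(\Phi^{-1}\log(1/\epsilon))$ under arbitrary link reliabilities.

Several of our tools come from elsewhere. The optimal gains are a capped form of
the $\ell_1$ Lewis weights, and the contraction argument for them is due to Cohen
and Peng~\cite{cohenpeng}. The distributed test uses Cohen's least-element
lists~\cite{cohen}. Its analysis draws on the connection between passage times
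and resistances~\cite{lpp,kp}. The treatment of correlated failures uses the
density argument of Koml\'os and Szemer\'edi~\cite{ks}.

\subsection{Contribution}

We take the aggregation weights as given, for instance by the method
of~\cite{zhai}, and add one stored vector per device and one gain per link. The
results are the following.

\begin{itemize}
\item \textit{Averaging at the conductance rate:} Under independent link
failures, every network has gains for which the mean-square disagreement decays
as $2(1-\Phi/12)^t$ (Theorem~\ref{thm:main}). These gains solve the design
problem exactly, with no eigenvector computation or semidefinite program.

\item \textit{Correlated failures:} The rate $\Omega(\Phi/\log^{3/2}(4N/\Phi))$
is attainable under any joint law of the links within a round
(Theorem~\ref{thm:corr}).

\item \textit{Design without link statistics:} Under independent failures,
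devices that know $N$, their own weights, and a constant-factor lower estimate of
$\Phi$ obtain gains of rate $\widetilde\Omega(\Phi)$ in $\widetilde O(1/\Phi)$
rounds (Theorem~\ref{thm:local}).

\item \textit{Learning and tightness:} The conductance replaces the spectral gap
in the convergence bound of decentralized SGD (Corollary~\ref{cor:learn}).
Throughout the range \eqref{eq:cheeger}, there are networks on which every
averaging protocol needs $\Omega(1/\Phi)$ rounds (Proposition~\ref{prop:lower}).
\end{itemize}

Section~II describes the model, and Section~III proves convergence for given
gains. Section~IV designs the gains. Section~V discusses tightness, and
Section~VI concludes.

\textbf{Notation:} For a link $e=\{i,j\}$, $\bb_e$ is the difference of the
$i$-th and $j$-th unit vectors, and $\nabla_e\bh=\bb_e^\top\bh$. We write
$e\subset S$ if both endpoints lie in $S$, and $\partial S$ for the links with
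exactly one endpoint in $S$. The centering matrix is
$\bPi=\mathbf I-\mathbf 1\mathbf 1^\top/N$. The second smallest eigenvalue is
$\lambda_2(\cdot)$, the pseudoinverse is $(\cdot)^\dagger$, and
$(s)_+=\max\{s,0\}$. A tilde on $O$ or $\Omega$ hides logarithmic factors.

\section{System Model}

\subsection{Accelerated DML over Unreliable Links}

There are $N\ge2$ devices on a connected graph with link set $\cE$. They minimize
$\cL=\frac1N\sum_i\cL_i$ over $\mathbb R^d$, and device $i$ can sample
stochastic gradients of $\cL_i$. Link $e$ has an aggregation weight
$a_e\in(0,1]$ and a \emph{gain} $g_e\in(0,1]$. The indicator $m_e^{(t)}$ equals
one if the link works, in both directions, in round $t$.

Device $i$ stores a model $\bx_i$ and an auxiliary vector $\bz_i$. Given a rate
parameter $\mu>0$ and $\theta=\mu/3$, a communication round has two steps.
\begin{itemize}
\item \textbf{Dissemination}: Device $i$ transmits
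$\by_i=(\bx_i+\theta\bz_i)/(1+\theta)$.
\item \textbf{Fusion}: With sums over its links $e=\{i,j\}$, it sets
\begin{align*}
\bx_i&\leftarrow\by_i+\frac14\sum_e m_e^{(t)}a_e(\by_j-\by_i),\\
\bz_i&\leftarrow(1-\theta)\bz_i+\theta\by_i
 +\frac1{3\mu}\sum_e m_e^{(t)}a_eg_e(\by_j-\by_i).
\end{align*}
\end{itemize}
In a \emph{learning step}, each device averages $B$ stochastic gradients at
$\bx_i$, subtracts $\eta$ times the result from both $\bx_i$ and $\bz_i$, and
then takes part in $B$ communication rounds. Training starts with all $\bx_i$ and
$\bz_i$ at a common point. The case $B=1$ uses the same communication and the
same number of gradients per step as~\cite{zhai}.

\subsection{Probabilistic Link Models}

The link states are independent and identically distributed over rounds, and
independent of the data. Let $q_e=\Pr(m_e^{(t)}=1)>0$ and $c_e=q_ea_e$. We
consider two models.
\begin{itemize}
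\item \textbf{Independent failures}: The links are mutually independent, and
$\sum_{e\ni i}c_e\le1$ for every $i$. This contains the setting of~\cite{zhai},
which requires $\sum_{e\ni i}a_e\le1$.
\item \textbf{Correlated failures}: The joint law within a round is arbitrary,
and $\sum_{e\ni i}a_e\le1$ for every $i$.
\end{itemize}
Under independent failures, any fixed vectors $\bv_e$ satisfy
\begin{equation}\label{eq:var}
\E\Big\|\sum_e m_e\bv_e\Big\|^2\le\Big\|\sum_e q_e\bv_e\Big\|^2
+\sum_e q_e\|\bv_e\|^2 .
\end{equation}
Theorems~\ref{thm:conv} and~\ref{thm:main} use independence only through
\eqref{eq:var}. They therefore also cover pairwise gossip~\cite{boyd}, in which
at most one link is active per round.

\subsection{Matrix Form of the Updates}

Define the random Laplacians and their means
\begin{align*}
\bL^{(t)}&=\sum_e m_e^{(t)}a_e\bb_e\bb_e^\top,&
\oL&=\sum_e c_e\bb_e\bb_e^\top,\\
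\bK^{(t)}&=\sum_e m_e^{(t)}a_eg_e\bb_e\bb_e^\top,&
\oK&=\sum_e c_eg_e\bb_e\bb_e^\top.
\end{align*}
With the local vectors stacked as rows, a round is
\begin{equation}\label{eq:round}
\begin{aligned}
\bY&=(\bX+\theta\bZ)/(1+\theta),\\
\bX^+&=\bY-\tfrac14\bL^{(t)}\bY,\\
\bZ^+&=(1-\theta)\bZ+\theta\bY-\tfrac1{3\mu}\bK^{(t)}\bY .
\end{aligned}
\end{equation}
If $\bX$ and $\bZ$ have the same average row, \eqref{eq:round} preserves it for
every realization of the links.

For $\cF\subseteq\cE$, put $c(\cF)=\sum_{e\in\cF}c_e$ and
$\oL_\cF=\sum_{e\in\cF}c_e\bb_e\bb_e^\top$. The expected mixing matrix
of~\cite{zhai} is $\mathbf I-\oL$. Its spectral gap and conductance are
\[
\gamma=\lambda_2(\oL),\qquad
\Phi=\min_{0<|S|\le N/2}\frac{c(\partial S)}{|S|}\le1 .
\]
A Laplacian whose weighted degrees are at most one is bounded by $2\mathbf I$.
Hence, in both link models,
\begin{equation}\label{eq:L2}
\oK\preceq\oL\preceq2\mathbf I,\qquad \E[(\bL^{(t)})^2]\preceq4\oL .
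\end{equation}
For the last inequality, \eqref{eq:var} gives the bound $\oL^2+2\oL$ under
independent failures, and $\bL^{(t)}\preceq2\mathbf I$ gives the bound $2\oL$
under correlated failures.

\section{Analysis of Convergence}

We use the following assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla\cL_i$ is $L$-Lipschitz, and the value of $\cL$ at the starting point
exceeds $\inf\cL$ by at most $\Delta$.
\end{assumption}

\begin{assumption}[Noise and Heterogeneity]\label{as:noise}
Stochastic gradients use independent samples, are unbiased, and have variance at
most $\sigma^2$. At every point,
$\frac1N\sum_i\|\nabla\cL_i-\nabla\cL\|^2\le\delta^2$.
\end{assumption}

\begin{assumption}[Admissible Gains]\label{as:adm}
The pair $(\bg,\mu)$ satisfies
\[
\mu^2\le\lambda_2(\oK),\qquad
\E\big[\bK^{(t)}\oK^\dagger\bK^{(t)}\big]\preceq2\oL .
\]
\end{assumption}

The first two assumptions are the usual ones and correspond to those
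of~\cite{zhai}. The third is a design requirement, which Section~IV meets on
every network. Its second part says that the noise entering $\bZ$ is no larger
than what ordinary gossip removes from $\bX$. By \eqref{eq:L2}, it implies
$\theta<1/2$.

\begin{theorem}[Convergence for Admissible Gains]\label{thm:conv}
Let Assumption~\ref{as:adm} hold, in either link model.

(a) Starting from any $\bX^{(0)}=\bZ^{(0)}$, $t$ communication rounds give
\[
\E\|\bPi\bX^{(t)}\|_F^2\le2(1-\mu/3)^t\,\|\bPi\bX^{(0)}\|_F^2 .
\]

(b) Let Assumptions~\ref{as:smooth} and~\ref{as:noise} also hold. Put
$p=1-(1-\mu/3)^B$, and let $\eta\le p/(7L)$. The average models $\bar\bx_k$ over
$M$ learning steps satisfy
\begin{multline}\label{eq:learn}
\frac1M\sum_{k=0}^{M-1}\E\|\nabla\cL(\bar\bx_k)\|^2
\le\frac{2\Delta}{\eta M}+\frac{\eta L\sigma^2}{NB}\\
+8(1-p)\eta^2L^2\Big(\frac{6\delta^2}{p^2}+\frac{\sigma^2}{pB}\Big).
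\end{multline}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\section{Decentralized Gain Optimization}

\subsection{Problem Formulation}

By Theorem~\ref{thm:conv}, we should make $\mu$ as large as admissibility allows.
Define the effective resistance
\[
R_e(\bg)=\bb_e^\top\oK^\dagger\bb_e
=\max_{\bPi\bh\ne\mathbf 0}\frac{(\nabla_e\bh)^2}{\bh^\top\oK\bh}
\le\frac2{\lambda_2(\oK)} .
\]
Under independent failures, apply \eqref{eq:var} with
$\bv_e=a_eg_e(\nabla_e\by)(\oK^\dagger)^{1/2}\bb_e$. This gives
\[
\E[\by^\top\bK\oK^\dagger\bK\by]\le\by^\top\oK\by
+\sum_e a_eg_e^2R_e(\bg)\,c_e(\nabla_e\by)^2 .
\]
The right side is at most $2\by^\top\oL\by$ if $a_eg_e^2R_e(\bg)\le1$ on every
link. We therefore consider the problem
\begin{equation}\label{eq:design}
\begin{aligned}
\max_{\bg}\quad&\lambda_2(\oK)\\
\text{s.t.}\quad&0<g_e\le1,\quad a_eg_e^2R_e(\bg)\le1,\quad\forall e .
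\end{aligned}
\end{equation}
Every feasible $\bg$ is admissible with any $\mu\le\sqrt{\lambda_2(\oK)}$.

\subsection{A Cheeger Inequality for the Gains}

Feasibility may force many gains to be very small. The next lemma shows that
small gains do little harm, provided that the numbers $c_e/g_e$ form a sparse
graph inside every set of devices.

\begin{lemma}\label{lem:cheeger}
Suppose that
\begin{equation}\label{eq:sparse}
\sum_{e\subset S}\frac{c_e}{g_e}\le\Lambda|S|\qquad\text{for all }S .
\end{equation}
Then $\lambda=\lambda_2(\oK)$ and $g_{\min}=\min_eg_e$ satisfy
\begin{equation}\label{eq:lin}
\Phi\le2\sqrt{\Lambda\lambda}+\lambda/g_{\min}.
\end{equation}
In particular, $\lambda\ge\min\{\Phi^2/(16\Lambda),\,g_{\min}\Phi/2\}$.
\end{lemma}
\begin{proof}
Take a unit eigenvector $\bv\perp\mathbf 1$ for $\lambda$, and let $s$ be a
median of its entries. The positive and negative parts of $\bv-s\mathbf 1$ are
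each supported on at most $N/2$ devices. Their squared norms sum to at least one,
and their $\oK$-energies sum to at most $\lambda$. One of them, after
normalization, is thus a unit vector $\bh\ge0$ with $\bh^\top\oK\bh\le\lambda$.

Let $S_r=\{i:h_i^2>r\}$, so that $\int_0^\infty|S_r|\,dr=1$. For $e=\{i,j\}$
write $\underline h_e=\min\{h_i,h_j\}$. Integrating the definition of $\Phi$ and
the bound \eqref{eq:sparse} over these sets gives
\[
\Phi\le\sum_ec_e|h_i^2-h_j^2|,\qquad
\sum_e\frac{c_e}{g_e}\,\underline h_e^{\,2}\le\Lambda .
\]
Now use the identity
$|h_i^2-h_j^2|=2\underline h_e|\nabla_e\bh|+(\nabla_e\bh)^2$. By the
Cauchy--Schwarz inequality,
\[
\Phi\le2\Big(\sum_e\frac{c_e}{g_e}\underline h_e^{\,2}\Big)^{1/2}
(\bh^\top\oK\bh)^{1/2}+\frac{\bh^\top\oK\bh}{g_{\min}},
\]
which proves \eqref{eq:lin}. One of its two terms is at least $\Phi/2$, which
gives the last claim.
\end{proof}

The usual proof of Cheeger's inequality charges each link to both endpoints and
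needs a bound on the degrees. The graph with weights $c_e/g_e$ can have very
large degrees. Charging each link only to its lower endpoint is what makes
\eqref{eq:sparse} sufficient.

\subsection{Optimal Gains}

Define a map $F$ on $(0,1]^{\cE}$ by
\[
F(\bg)_e=\min\big\{1,\,(a_eR_e(\bg))^{-1/2}\big\},
\]
and let $\chi=\max\{1,\max_ea_e\bb_e^\top\oL^\dagger\bb_e\}$.

\begin{theorem}[Averaging at the Conductance Rate]\label{thm:main}
Consider independent failures. The map $F$ has a unique fixed point $\bg^\star$.
It is feasible for \eqref{eq:design} and is entrywise at least every feasible
point, so it solves \eqref{eq:design}. Its rate
$\mu^\star=\sqrt{\lambda_2(\oK)}$ satisfies
\begin{equation}\label{eq:mustar}
\max\big\{\Phi/4,\ \sqrt{\gamma/\chi}\big\}\le\mu^\star\le\sqrt\gamma .
\end{equation}
Consequently, with $(\bg^\star,\mu^\star)$ and $\bZ^{(0)}=\bX^{(0)}$,
\[
\E\|\bPi\bX^{(t)}\|_F^2\le2\Big(1-\frac{\Phi}{12}\Big)^t\|\bPi\bX^{(0)}\|_F^2 .
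\]
\end{theorem}
\begin{proof}
\textit{Step 1: Fixed point.} Resistances do not increase when gains increase,
and $R_e(s\bg)=R_e(\bg)/s$. Hence $F$ is monotone, and it is a
$\frac12$-contraction for the complete metric $\max_e|\ln(g_e/g_e')|$. It
therefore has a unique fixed point, to which all its iterates converge.
Feasibility in \eqref{eq:design} means $\bg\le F(\bg)$. For such $\bg$,
monotonicity gives $\bg\le F(\bg)\le F(F(\bg))\le\dots\le\bg^\star$.

\textit{Step 2: Sparsity.} Evaluate $\oK$ and $R_e$ at $\bg^\star$. If
$g_e^\star<1$, then $1/g_e^\star=a_eg_e^\star R_e$. Since $a_e\le1$, every link
satisfies
\[
c_e/g_e^\star\le c_e+c_eg_e^\star R_e .
\]
Let $\oK_S$ be the part of $\oK$ formed by the links $e\subset S$. It has rank
less than $|S|$, and $\oK_S\preceq\oK$. Therefore
\[
\sum_{e\subset S}c_eg_e^\star R_e=\operatorname{tr}(\oK_S\oK^\dagger)\le|S| .
\]
Also $\sum_{e\subset S}c_e\le|S|/2$. Thus \eqref{eq:sparse} holds with
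$\Lambda=3/2$.

\textit{Step 3: Rate.} From $R_e\le2/(\mu^\star)^2$ and $\mu^\star\le\sqrt2$ we
get $g^\star_{\min}\ge\mu^\star/\sqrt2$. Then \eqref{eq:lin} gives
\[
\Phi\le(\sqrt6+\sqrt2)\,\mu^\star\le4\mu^\star .
\]
The constant gain $1/\chi$ is feasible. By Step~1,
$\oL/\chi\preceq\oK\preceq\oL$, which gives the rest of \eqref{eq:mustar}. The
last claim follows from Theorem~\ref{thm:conv}(a).
\end{proof}

Since $\chi\le1/\min_eq_e$, reliable links give $\mu^\star=\sqrt\gamma$, the
Chebyshev rate.

The gains are easy to compute when the $q_e$ are known. Step~3 shows that
$g^\star_{\min}\ge\Phi/6$. Starting from $\bg=\mathbf 1$,
$\lceil\log_2\log_2(6/\Phi)\rceil$ applications of $F$ therefore give
$\bg^\star\le\bg\le2\bg^\star$. The vector $\bg/4$ is then feasible and has rate
at least $\mu^\star/2$.

\begin{corollary}[Learning at the Conductance Rate]\label{cor:learn}
Consider independent failures under Assumptions~\ref{as:smooth}
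and~\ref{as:noise}, and let $\epsilon^2\le L\Delta$. With
$(\bg^\star,\mu^\star)$ and suitable $B$ and $\eta$, the left side of
\eqref{eq:learn} is at most $\epsilon^2$ after
\begin{equation}\label{eq:rounds}
O\Big(\frac{L\Delta\sigma^2}{N\epsilon^4}
+\frac{L\Delta}{\Phi\epsilon^2}
\ln\Big(2+\frac{\delta^2+\sigma^2}{\epsilon^2}\Big)\Big)
\end{equation}
communication rounds and as many gradient samples per device. With $B=1$, the
number is
\[
O\Big(L\Delta\Big[\frac{\sigma^2}{N\epsilon^4}
+\frac{\delta+\sigma\sqrt\Phi}{\Phi\epsilon^3}+\frac1{\Phi\epsilon^2}\Big]\Big).
\]
\end{corollary}
\begin{proof}
Here $\theta\ge\Phi/12$. For the first claim, take
$B=\lceil\theta^{-1}\ln(2+4(\delta^2+\sigma^2)/\epsilon^2)\rceil$, so that
$p\ge1/2$, and $\eta=\min\{1/(14L),NB\epsilon^2/(4L\sigma^2)\}$. For $B=1$ we
have $p=\theta$, and we take
\[
\eta=\frac1L\min\Big\{\frac\theta7,\ \frac{N\epsilon^2}{4\sigma^2},\
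\frac{\theta\epsilon}{14\sqrt{\delta^2+\theta\sigma^2}}\Big\}.
\]
In both cases, each of the last two terms of \eqref{eq:learn} is at most
$\epsilon^2/4$. Thus $M=\lceil4\Delta/(\eta\epsilon^2)\rceil$ steps suffice, and
they use $MB$ rounds.
\end{proof}

\subsection{Guarantee under Correlated Failures}

When links switch on together, their contributions to the noise can add
coherently, and the constraint in \eqref{eq:design} no longer suffices. A
different choice of gains handles every joint law at once.

\begin{theorem}[Arbitrary Correlations]\label{thm:corr}
Consider correlated failures, and put $\ell=\log_2(4N/\Phi)$. There are gains,
depending only on the numbers $c_e$, that are admissible with
$\mu=\Phi/(150\,\ell^{3/2})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:corr}.
\end{proof}

\subsection{Distributed Resistance Test}

We return to independent failures and now assume that no device knows any $q_e$.
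The proof of Theorem~\ref{thm:main} rests on two facts: links with a large gain
have a small resistance, and links with a small gain are sparse. The following
experiment certifies both.

A \emph{probe} on a link set $\cF$ with horizon $\tau$ runs for $\tau$ rounds.
Every device starts with an independent uniform label in $[0,1]$ and transmits
its current label in each round. A label that arrives over $e\in\cF$ is
\emph{accepted} with probability $a_e$, using a fresh private coin. The device
keeps the minimum of its own label and those it has accepted. Its \emph{list} is
the set of all labels it has held. Let $H=1+\ln N$.

\begin{lemma}\label{lem:probe}
Every list has expected length at most $H$. Let $p_e$ be the probability that the
lists at the two ends of $e$ intersect. Then, for all $S$, $e$, and $\bh$,
\begin{align}
\sum_{e\in\cF,\;e\subset S}c_e(1-p_e)&\le\frac{2H}{\tau}\,|S|,\label{eq:probeA}\\
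p_e(\nabla_e\bh)^2&\le16H\tau\;\bh^\top\oL_\cF\bh .\label{eq:probeB}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
\end{proof}

\subsection{Overall Decentralized Algorithm}

Algorithm~\ref{alg:cal} runs probes with shrinking horizons on shrinking link
sets, and doubles the gain of every link that passes a stage. Each device
attaches its stored lists to its packets. Whenever a link works, both endpoints
can therefore compute its status and its gain, even if that link has never worked
before.

\begin{algorithm}[t]
\caption{Decentralized Gain Calibration}\label{alg:cal}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$, a bound $0<\phi\le\Phi$, and a failure probability
$\nu\in(0,1)$.
\STATE Let $J$ be the least positive integer with $4^J\phi^2\ge2J$. Set
$k=\lceil8\ln(N^2J/\nu)\rceil$, $\kappa=1/(256H)$, and $\cE_J=\cE$.
\FOR{$j=J$ down to $1$}
\STATE Run $k$ successive probes on $\cE_j$ with horizon $2^j$, and store the
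lists.
\STATE Let $\cE_{j-1}$ consist of the links of $\cE_j$ whose endpoint lists
intersect in at least $k/2$ of these probes.
\ENDFOR
\ENSURE $g_e=\kappa2^{-j(e)}$, where $j(e)=\min\{j:e\in\cE_j\}$, and
$\mu=\phi/(192H\sqrt J)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Calibration without Link Statistics]\label{thm:local}
Under independent failures, Algorithm~\ref{alg:cal} takes at most
$6k\sqrt J/\phi$ rounds, where $J=O(\log(2/\phi))$. Each device stores at most
$kJH$ labels in expectation. With probability at least $1-\nu$, the output
$(\bg,\mu)$ is admissible.
\end{theorem}
\begin{proof}
The minimality of $J$, together with $\phi\le1$ when $J=1$, gives
$2^J\le\sqrt{8J}/\phi$. The number of rounds is less than
$2k\,2^J\le6k\sqrt J/\phi$. The storage bound follows from
Lemma~\ref{lem:probe}.

Given the earlier stages, the $k$ probes of a stage are independent and
identically distributed. By Hoeffding's inequality, the observed intersection
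frequency of a link differs from $p_e$ by more than $1/4$ with probability at
most $2e^{-k/8}$. There are at most $N^2J/2$ pairs of a link and a stage. Hence,
with probability at least $1-\nu$, in every stage the retained links have
$p_e\ge1/4$ and the discarded links have $p_e\le3/4$. Assume that this holds.

\textit{Step 1: Rate.} The links with $j(e)=j\ge1$ were discarded in stage $j$.
By \eqref{eq:probeA}, those inside $S$ have total weight at most $8H2^{-j}|S|$,
so they contribute at most $8H|S|/\kappa$ to \eqref{eq:sparse}. The links with
$j(e)=0$ contribute at most $|S|/(2\kappa)$. We may thus take
$\Lambda=9HJ/\kappa=2304H^2J$, and then $\Phi^2/(16\Lambda)\ge\mu^2$. Moreover,
\[
\frac{g_{\min}\Phi}{2}\ge\frac{\kappa2^{-J}\phi}2
\ge\frac{\phi^2}{512H\sqrt{8J}}\ge\mu^2 .
\]
Lemma~\ref{lem:cheeger} gives $\lambda_2(\oK)\ge\mu^2$.

\textit{Step 2: Feasibility.} A link with $j(e)=j<J$ was retained in stage $j+1$,
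and $\oK\succeq\kappa2^{-j-1}\oL_{\cE_{j+1}}$. By \eqref{eq:probeB},
$R_e\le64H\,4^{j+1}/\kappa$, so $g_e^2R_e\le256H\kappa=1$. A link with $j(e)=J$
satisfies
\[
g_e^2R_e\le\frac{2\kappa^24^{-J}}{\mu^2}=\frac{9J}{8\cdot4^J\phi^2}\le1 .
\]
Thus $\bg$ is feasible for \eqref{eq:design}, and $(\bg,\mu)$ is admissible.
\end{proof}

Later link states are independent of the calibration, so Theorem~\ref{thm:conv}
applies conditionally on its success. Including calibration, averaging to
relative accuracy $\epsilon$ takes
\[
O\Big(\frac{\sqrt J}{\phi}\Big[\ln\frac{NJ}{\nu}+\ln N\,\ln\frac2\epsilon\Big]\Big)
\]
rounds. The proof of Corollary~\ref{cor:learn} also applies to the gains of
Theorems~\ref{thm:corr} and~\ref{thm:local}, with $\Phi$ replaced by the
corresponding $\mu$.

\section{Tightness and Examples}

\subsection{A Limit for All Protocols}

\begin{proposition}\label{prop:lower}
Consider a path of $N$ devices, with $N$ divisible by four, $a_e=1/2$, and
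independent links of reliability $q$. Then $\Phi=q/N$ and $\gamma=\Theta(q/N^2)$.
For any protocol, with unlimited messages and memory, and any $t\le1/(4\Phi)$,
there is an input for which the total mean-square error about the average after
$t$ rounds is at least $1/24$ of its initial value.
\end{proposition}
\begin{proof}
The middle cut gives $\Phi=q/N$, and $\gamma=q(1-\cos(\pi/N))$. Give the first
$N/4$ devices a common uniformly random sign, and give the others zero. The
average is $\pm1/4$, and the initial squared error is $3N/16$. The farthest
device that can have learned anything about the sign advances by one position
with probability $q$ per round. By Markov's inequality, with probability at least
$1/2$ it has not entered the last quarter after $t\le N/(4q)$ rounds. On this
event, every device in that quarter has mean-square error at least $1/16$. The
total is therefore at least $N/128$ for one of the two signs.
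\end{proof}

Taking $N$ of order $\Phi/\gamma$ and $q$ of order $\Phi^2/\gamma$ realizes every
pair in the range \eqref{eq:cheeger} up to constants. Theorem~\ref{thm:main} is
thus optimal among guarantees stated in terms of $\Phi$ and $\gamma$. For
learning, reliable paths have $\Phi=\Theta(\sqrt\gamma)$, and on them
\eqref{eq:rounds} matches, up to its logarithm, the lower bound
$\Omega(L\Delta\sigma^2/(N\epsilon^4)+L\Delta/(\sqrt\gamma\,\epsilon^2))$
of~\cite{lu} for zero-respecting methods with unrestricted heterogeneity. These
are worst-case statements. On a particular network, another protocol may be
faster.

\subsection{Comparison with Benchmarks}\label{sec:bench}

Arrange $n\ge2$ groups of $n$ devices in a line, and link every two devices in
consecutive groups. Attach one more device by a single link, so that $N=n^2+1$.
Let all links fail independently, with $q_e=1/n$ and $a_e=1/3$.

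\begin{itemize}
\item \textbf{Spectral weight design~\cite{zhai}}: Use the group index as a test
vector, giving the extra device the index of its neighbor. For any weights
allowed in Section~II, its energy is at most $N/2$, and its centered squared norm
is at least $n^2(n^2-1)/12$. Hence $\gamma=O(1/N)$. The mean of the plain gossip
iterate evolves by $\mathbf I-\oL$, so even optimal weights need $\Omega(N)$
rounds.

\item \textbf{Acceleration with a common gain~\cite{even,nabli}}: The extra link
is a bridge, so $\chi=n$. The guaranteed time $\sqrt{\chi/\gamma}$ is
$\Omega(N^{3/4})$. Since all links have the same $q_e$ and $a_e$, no rule based
on these two numbers alone does better in \eqref{eq:design}.

\item \textbf{Optimal gains}: Theorem~\ref{thm:main} gives time $O(N^{1/2})$,
because $\Phi\ge1/(24n)$.
\end{itemize}

To verify the last bound, let $|S|\le N/2$, and let $s$ be the largest number of
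members of $S$ in one group. If $s=0$, the ratio for $S$ is $1/(3n)$. Otherwise
$|S|\le2ns$. Some group has at most $n/2$ members of $S$. Hence there are
adjacent groups with $u\ge s/2$ and $v\le n/2$ members. They give
$c(\partial S)\ge u(n-v)/(3n)\ge s/12$.

\section{Conclusion}

With one extra stored vector and a suitable gain on each link, averaging and
learning over unreliable links proceed at the conductance of the expected mixing
matrix. For independent failures this holds with a universal constant, and with
polylogarithmic loss the devices can find the gains themselves. For correlated
failures we proved that suitable gains exist, but gave no decentralized
construction. The analysis takes the aggregation weights as given and assumes
symmetric links that are independent across rounds. One-directional losses and
long outages remain outside its scope.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

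Define the positive semidefinite quadratic form
\[
V(\bX,\bZ)=\|\bPi\bX\|_F^2+\mu^2\operatorname{tr}(\bZ^\top\oK^\dagger\bZ).
\]
Since $\mu^2\oK^\dagger\preceq\bPi$, we have $V(\bX,\bX)\le2\|\bPi\bX\|_F^2$.

\textit{Part (a).} It suffices to show that one round satisfies
\begin{equation}\label{eq:lyap}
\E\,V(\bX^+,\bZ^+)\le(1-\theta)V(\bX,\bZ).
\end{equation}
The update acts on each column separately and commutes with $\bPi$. We may
therefore take single columns $\bx,\bz\perp\mathbf 1$. By \eqref{eq:L2},
\begin{equation}\label{eq:xstep}
\E\|\bx^+\|^2\le\|\by\|^2-\tfrac14\by^\top\oL\by .
\end{equation}
Put $\bu=(1-\theta)\bz+\theta\by$. Using $\oK^\dagger\oK=\bPi$ and
Assumption~\ref{as:adm},
\begin{multline}\label{eq:zstep}
\mu^2\,\E[(\bz^+)^\top\oK^\dagger\bz^+]\\
\le\mu^2\bu^\top\oK^\dagger\bu-2\theta\bu^\top\by+\tfrac29\by^\top\oL\by .
\end{multline}
By convexity,
\[
\mu^2\bu^\top\oK^\dagger\bu\le(1-\theta)\mu^2\bz^\top\oK^\dagger\bz+\theta\|\by\|^2 .
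\]
The definition of $\by$ gives $\theta\bu=\by-(1-\theta)\bx$, so
\begin{align*}
-2\theta\bu^\top\by&=-2\|\by\|^2+2(1-\theta)\bx^\top\by\\
&\le(1-\theta)\|\bx\|^2-(1+\theta)\|\by\|^2 .
\end{align*}
Add \eqref{eq:xstep} and \eqref{eq:zstep}. The terms in $\|\by\|^2$ cancel, and
$2/9<1/4$. This proves \eqref{eq:lyap}.

\textit{Part (b).} The rest is the standard perturbation argument, as
in~\cite{koloskova}. Let $v_k=\E V/N$ at the start of step $k$, so $v_0=0$. Let
$\bG$ be the matrix of minibatch gradients and $\bD$ its conditional mean.
Assumptions~\ref{as:smooth} and~\ref{as:noise} give
\begin{align*}
\E\|\bG-\bD\|_F^2&\le N\sigma^2/B,\\
\|\bPi\bD\|_F^2&\le2L^2\|\bPi\bX\|_F^2+2N\delta^2 .
\end{align*}
Separate the mean-zero part $\bG-\bD$, apply Young's inequality with parameter
$p/2$ to the remainder, and apply \eqref{eq:lyap} $B$ times. Since
$1+2/p\le3/p$,
\begin{multline*}
v_{k+1}\le(1-p)\Big[\Big(1+\frac p2\Big)v_k\\
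+\frac{12\eta^2}{p}(L^2v_k+\delta^2)+\frac{2\eta^2\sigma^2}{B}\Big].
\end{multline*}
For $\eta\le p/(7L)$, the coefficient of $v_k$ is at most $1-p/4$. Hence
\begin{equation}\label{eq:vk}
v_k\le8(1-p)\eta^2\Big(\frac{6\delta^2}{p^2}+\frac{\sigma^2}{pB}\Big).
\end{equation}
The average model moves by $-\eta$ times the average row of $\bG$. That row has
variance at most $\sigma^2/(NB)$, and its conditional mean is within
$L\|\bPi\bX\|_F/\sqrt N$ of $\nabla\cL(\bar\bx_k)$. Smoothness and $\eta\le1/L$
then give
\begin{multline*}
\E\cL(\bar\bx_{k+1})\le\E\cL(\bar\bx_k)-\frac\eta2\E\|\nabla\cL(\bar\bx_k)\|^2\\
+\frac{\eta L^2}2v_k+\frac{\eta^2L\sigma^2}{2NB}.
\end{multline*}
Summing over $k$ and using \eqref{eq:vk} proves \eqref{eq:learn}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

We use Cheeger's inequality~\cite{sinclair} in the following form. Suppose that,
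in a weighted graph with degrees $d_i$, every cut has weight at least $\varphi$
times the smaller of the total degrees of its two sides. Then the Laplacian
energy of any $\bh$ is at least $\frac{\varphi^2}2\min_s\sum_id_i(h_i-s)^2$.

\textit{Step 1: Decomposition.} Start with $\cF=\cE$, and write $\cF(S)$ for the
links of $\cF$ inside $S$. While $\cF$ is nonempty, let
\[
w=\max_{S\ne\emptyset}\frac{c(\cF(S))}{|S|},\qquad
r=\max_{S\ne\emptyset}\frac{c(\cF(S))}{|S|\ln(N|S|)} .
\]
Choose $S$ attaining $r$. Remove the \emph{block} $\cB=\cF(S)$ from $\cF$, and
give its links the label $w_e=w_\cB=w$. Note that $r\ln(N|S|)\ge w/2$.

Take $U\subset S$ with $0<|U|\le|S|/2$, and let $t(U)$ be the weight of the links
of $\cB$ that touch $U$. Applying the maximality of $r$ to $S\setminus U$ and to
$U$ gives
\begin{align*}
t(U)&\ge r|U|\ln(N|S|),\\
c(\cF(U))&\le r|U|\big(\ln(N|S|)-\ln2\big).
\end{align*}
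The first inequality shows that every device of $S$ has degree at least $w/2$ in
$\cB$. Together, the two show that the links of $\cB$ leaving $U$ weigh at least
$t(U)\ln2/(2\ln N)$. The total degree of $U$ in $\cB$ is at most $2t(U)$, so
Cheeger's inequality applies with $\varphi=1/(6\ln N)$. Therefore
\begin{equation}\label{eq:block}
w_\cB\min_s\sum_{i\in S}(h_i-s)^2\le144\,\ell^2\,\bh^\top\oL_\cB\bh .
\end{equation}

\textit{Step 2: Rate.} Put $\kappa=1/(625\ell^2)$ and $g_e=\kappa(w_e+\Phi)$. The
labels are at most $1/2$ and do not increase during the construction. Hence, for
all $s$ and $S$, the links inside $S$ with label at most $s$ weigh at most
$s|S|$. Split the labels into $(0,\Phi]$ and the intervals
$(2^{j-1}\Phi,2^j\Phi]$ with $1\le j<\log_2(1/\Phi)$. Each class contributes at
most $2|S|/\kappa$ to \eqref{eq:sparse}, so we may take $\Lambda=2\ell/\kappa$.
Since $g_{\min}\ge\kappa\Phi$, Lemma~\ref{lem:cheeger} gives
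\begin{equation}\label{eq:corrgap}
\lambda_2(\oK)\ge\frac{\kappa\Phi^2}{32\ell}\ge\mu^2 .
\end{equation}

\textit{Step 3: Noise.} Fix any realization of the links. Because
$\sum_{e\ni i}a_e\le1$, every set $S$ satisfies
\[
\sum_{e\subset S}m_ea_e(\nabla_e\bh)^2\le2\min_s\sum_{i\in S}(h_i-s)^2 .
\]
Apply this to each block and to the whole network, and use
$g_e^2\le2\kappa^2(w_e^2+\Phi^2)$. By \eqref{eq:block}, \eqref{eq:corrgap}, and
$\oK\succeq\kappa\sum_\cB w_\cB\oL_\cB$,
\begin{align*}
&\sum_em_ea_eg_e^2(\nabla_e\bh)^2\\
&\quad\le576\kappa^2\ell^2\sum_\cB w_\cB\,\bh^\top\oL_\cB\bh
+4\kappa^2\Phi^2\|\bPi\bh\|^2\\
&\quad\le\kappa(576\ell^2+128\ell)\,\bh^\top\oK\bh\le\bh^\top\oK\bh ,
\end{align*}
where the last step uses $\ell\ge3$. The Cauchy--Schwarz inequality now gives
$(\bh^\top\bK\by)^2\le(\bh^\top\oK\bh)(\by^\top\bL\by)$. Taking
$\bh=\oK^\dagger\bK\by$ shows that $\bK\oK^\dagger\bK\preceq\bL$. Taking
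expectations completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

\textit{List length.} Condition on all acceptances, which are independent of the
labels. The label of device $i$ is the minimum initial label over the devices
from which a time-ordered chain of acceptances has reached $i$. This set only
grows. The length of the list is thus at most the number of running minima in a
sequence of $N$ independent uniform variables. Its expectation is at most
$\sum_{j\le N}1/j\le H$.

\textit{Proof of \eqref{eq:probeA}.} At the start of round $t$, let $s_i(t)\le1$
be the total weight $c_e$ of the links of $\cF$ from $i$ to devices with a
smaller label. By independence of the links, the conditional probability that $i$
changes its label in this round is at least $1-e^{-s_i(t)}\ge s_i(t)/2$. Hence
$\E\sum_ts_i(t)\le2H$. If the lists at the ends of $e=\{i,j\}\in\cF$ are
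disjoint, the two labels differ in all $\tau$ rounds. In each of them, $e$
contributes $c_e$ to $s_i(t)$ or to $s_j(t)$. Summing over the devices of $S$
proves \eqref{eq:probeA}.

\textit{Proof of \eqref{eq:probeB}.} Put $Q=\bh^\top\oL_\cF\bh$, fix $\beta>0$,
and extend the acceptance process beyond round $\tau$. Consider a device $u$, a
label in its list, and a link $f=\{u,v\}\in\cF$. Let $\omega\ge1$ be the number
of rounds from the moment $u$ acquires this label until $v$ next accepts a
transmission from $u$. Given the history up to the acquisition, $\omega$ is
geometric with parameter $c_f$. Its conditional law therefore gives
\[
\E\big(|\nabla_f\bh|-\beta\omega\big)_+
\le c_f\sum_{l\ge1}\big(|\nabla_f\bh|-\beta l\big)_+
\le\frac{c_f(\nabla_f\bh)^2}{2\beta}.
\]
Let $\Xi$ be the sum of $(|\nabla_f\bh|-\beta\omega)_+$ over all such triples.
Each link has two endpoints, and each list has expected length at most $H$.
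Therefore $\E\,\Xi\le HQ/\beta$.

Suppose that device $i$ acquires the label that started at device $o$. The label
traveled along distinct devices $o=u_0,\dots,u_r=i$, which acquired it at times
$0=t_0<\dots<t_r\le\tau$. For the hop from $u_{l-1}$ to $u_l$, the waiting time
$\omega$ is at most $t_l-t_{l-1}$. Summing
$|\nabla_f\bh|\le\beta\omega+(|\nabla_f\bh|-\beta\omega)_+$ along the path gives
$|h_i-h_o|\le\beta\tau+\Xi$.

If the lists at the ends of $e$ intersect, this bound applies to both endpoints
with the same $o$, so $|\nabla_e\bh|\le2\beta\tau+2\Xi$. Taking expectations on
this event gives
\[
p_e|\nabla_e\bh|\le2\beta\tau p_e+2HQ/\beta .
\]
The infimum of the right side over $\beta>0$ is $4\sqrt{p_e\tau HQ}$. Squaring
proves \eqref{eq:probeB}. \hfill$\blacksquare$

\end{document}
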